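# When Does the Kaplan–Meier Bootstrap Band Work on the Whole Line?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efron's bootstrap for the Kaplan–Meier process is known to be consistent on the whole line under Gill's integrability condition, which provides a Gaussian limit process. A confidence band, however, only needs the law of the largest estimation error. We show that the bootstrap estimates this law consistently if and only if the height of the Kaplan–Meier curve before the last observation is negligible compared to the width of the band. This criterion is equivalent to an explicit integral test, and it can hold when no limit process exists. Sufficiency follows from a finite-sample bound with absolute constants, valid for every censoring distribution. Under proportional hazards the bootstrap is almost surely consistent below 50% censoring, consistent only in probability at exactly 50%, and inconsistent above.

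## 1 Introduction

Let $\widehat S_n$ be the Kaplan–Meier estimator of a continuous survival function $S$, and let $G$ be the survival function of the censoring times. The simplest band for all of $S$ is $\widehat S_n\pm q_n^*$, where $q_n^*$ is a quantile of the largest error in Efron's (1981) bootstrap. On compact intervals it is justified by Akritas (1986), Lo and Singh (1986) and Horváth and Yandell (1987). Lin et al. (2026) study related bands for the cumulative hazard in that setting. Dobler (2016) justified the band on the whole line, assuming

$$-\int \frac{dS}{G_-}<\infty. \tag{1.1}$$

Under this condition $\sqrt n(\widehat S_n-S)$ converges weakly (Gill, 1983; Ying, 1989), and Dobler shows that the bootstrap process has the same limit.

The band itself refers neither to a limit process nor to the factor $\sqrt n$. We therefore ask how much censoring its calibration tolerates, and whether the data reveal when it has broken down. One ratio answers both questions. With $X_{n:n}$ the largest observation, the bootstrap law of the largest error is consistent exactly when

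$$\widehat S_n(X_{n:n}-)\,/\,q_n^*\to0\quad\text{in probability}. \tag{1.2}$$

This holds whenever $S/G$ is bounded. It also holds in some models where $S/G\to\infty$, so that even the pointwise asymptotic variance is unbounded.

Without (1.1), Chen and Lo (1997) characterized rates of uniform convergence of $\widehat S_n$, and Csörgő (1996) obtained Gaussian approximations up to intermediate order statistics. Our coupling is a finite-sample variant of the constructions of Csörgő (1996) and Burke et al. (1981). The idea of replacing weak convergence by coupling and anti-concentration comes from Chernozhukov et al. (2014). Here we apply anti-concentration separately on each stretch over which the risk set shrinks by a fixed factor. The errors then form a geometric series, and no factor growing with $n$ is lost. Criterion (1.2) resembles the results of Giné and Zinn (1989) and Hall (1990) for the sample mean, where the influence of the extreme observations decides whether the bootstrap works.

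Section 2 introduces the population version of (1.2) and the integral test. Section 3 states the finite-sample bound and the characterization. Section 4 treats examples and a band that needs no censoring condition, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Preliminary Results

Let $T_1,T_2,\dots$ be i.i.d. positive survival times with continuous survival function $S$, cumulative hazard $A=-\log S$ and right end point $\tau\le\infty$. Independently, let $C_1,C_2,\dots$ be i.i.d. in $(0,\infty]$ with an arbitrary survival function $G$. We observe $X_i=T_i\wedge C_i$ and $\delta_i=\mathbf 1\{T_i\le C_i\}$ for $i\le n$, where $n\ge2$. Put $H=SG$.

The estimator $\widehat S_n$ is kept constant after $X_{n:n}$. Its bootstrap version $S_n^*$ is computed from $n$ pairs drawn with replacement, and $P^*$ denotes probability given the data. Define

$$D_n=\sup_{t\ge0}|\widehat S_n(t)-S(t)|,\qquad D_n^*=\sup_{t\ge0}|S_n^*(t)-\widehat S_n(t)|,$$

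$$\Delta_n=\sup_x|P^*(D_n^*\le x)-P(D_n\le x)|.$$

We call the bootstrap *consistent* if $\Delta_n\to0$ in probability. For a fixed $\alpha\in(0,1)$, let $q_n^*$ be the conditional $(1-\alpha)$-quantile of $D_n^*$. The letter $c$ denotes positive absolute constants that may change from line to line. In particular, they do not depend on $S$, $G$ or $n$.

The data run out near $t_n=\inf\{t:H(t)\le1/n\}$. With a Brownian motion $B$ and $\sigma^2(t)=\int_0^t dA/H_-$, put

$$Z_n=n^{-1/2}\sup_{t\le t_n}S(t)|B(\sigma^2(t))|,\qquad \mu_n=EZ_n,$$

$$a_n=S(t_n),\qquad w_n=a_n+\mu_n,\qquad \varepsilon_n=a_n/w_n .$$

Thus $\varepsilon_n$ compares the survival mass beyond the reach of the data with the Gaussian part of the error.

**Lemma 1.** *Let $r=S/G$. Then $\varepsilon_n\to0$ if and only if $G>0$ on $[0,\tau)$ and*

$$\lim_{t\uparrow\tau}\int_0^t\frac{r(u)}{r(t)}\exp\Big(-\kappa\,\frac{r(t)}{r(u)}\Big)\,dA(u)=\infty\quad\text{for every }\kappa>0. \tag{2.1}$$

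The next lemma relates these quantities to the data. Write $\widehat a_n=\widehat S_n(X_{n:n}-)$.

**Lemma 2.** *For every $L\ge1$, with probability at least $1-ce^{-L}$,*

$$\frac{a_n}{cL}\le\widehat a_n\le cLa_n,\qquad D_n\le cLw_n,\qquad q_n^*\le cL\log(e/\alpha)\,w_n .$$

## 3 Main Results

The first theorem holds for every sample size and makes no assumption on $G$.

**Theorem 1.** *For every $L\ge\log(e/\varepsilon_n)$,*

$$\sup_x|P(D_n\le x)-P(Z_n\le x)|\le c\,\varepsilon_nL^4,$$

$$P(\Delta_n>c\,\varepsilon_nL^4)\le ce^{-L},\qquad |P(D_n\le q_n^*)-(1-\alpha)|\le c\,\varepsilon_nL^4 .$$

**Remark 1.** The power of $\varepsilon_n$ in the bound for $\Delta_n$ cannot be raised. Without censoring, $\varepsilon_n$ is of order $n^{-1/2}$. The variable $D_n^*$ then takes values in $n^{-1}\mathbb Z$, and $P^*(D_n^*\le cn^{-1/2})\ge1/2$ by the Dvoretzky–Kiefer–Wolfowitz inequality. So it has an atom of mass at least $n^{-1/2}/c$, whereas $D_n$ has none.

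The main result is that $\varepsilon_n\to0$ is also necessary.

**Theorem 2.** *The following are equivalent.*

- (a) *The bootstrap is consistent.*
- (b) *$\varepsilon_n\to0$.*
- (c) *$G>0$ on $[0,\tau)$ and (2.1) holds.*
- (d) *$P(\widehat a_n\le\gamma q_n^*)\to1$ for every $\gamma>0$.*

*In this case the band $\widehat S_n\pm q_n^*$ covers $S$ on the whole line with probability tending to $1-\alpha$.*

## 4 Applications

### The Fifty Percent Threshold

**Corollary 1.**

- (a) *If $S\le KG$ for some constant $K$, the bootstrap is consistent.*
- (b) *Let $G=R\circ S$ on $[0,\tau)$, where $R$ is positive and regularly varying at zero with index $\beta\ge0$. Then the bootstrap is consistent if and only if $\beta\le1$.*

Condition (1.1) gives $r(t)\le-\int_t^\tau dS/G_-\to0$, so it is a special case of (a). Part (b), with $\beta=1$, covers any two gamma distributions with a common scale. There $S/G\to\infty$ if the survival time has the larger shape parameter.

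In the proportional hazards model $G=S^\beta$, the probability of censoring is $\beta/(1+\beta)$.

**Theorem 3.** *Let $G=S^\beta$.*

- (a) *If $\beta<1$, then $\Delta_n\to0$ almost surely.*
- (b) *If $\beta=1$, then $\Delta_n\to0$ in probability, but $\limsup_n\Delta_n\ge1/e$ almost surely. Moreover, with $\ell_n=\log\log n$,*

$$P\Big(2\sqrt{n\ell_n}\,D_n-2\ell_n-\tfrac12\log(\ell_n/\pi)\le x\Big)\to\exp(-e^{-x}). \tag{4.1}$$

- (c) *If $\beta>1$, the bootstrap is inconsistent.*

### A Diagnostic and a Band for Arbitrary Censoring

Criterion (1.2) has a finite-sample form. It remains valid when follow-up ends before $\tau$.

**Theorem 4.** *There is a constant $c_\alpha$, depending only on $\alpha$, such that the following hold for all $S$, $G$, $n$ and $\gamma\in(0,1)$, with $\rho=c_\alpha\gamma\log^6(e/\gamma)$.*

- (a) *$P(\widehat a_n\le\gamma q_n^*\text{ and }\Delta_n>\rho)\le\rho$.*
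- (b) *The band $\widehat S_n\pm\max(q_n^*,\widehat a_n/\gamma)$ covers $S$ on the whole line with probability at least $1-\alpha-\rho$.*

By (a), a small observed ratio is unlikely to accompany an inaccurate bootstrap. By Theorem 2, whenever the bootstrap is consistent, the band in (b) equals Efron's band with probability tending to one.

## 5 Discussion

The calibration of the band depends on the size of the unobserved tail relative to the band, and it does not require a limit process. Three limitations should be noted. We have not evaluated the absolute constants, so Theorem 4 does not yet prescribe a numerical $\gamma$. The necessity in Theorem 2 concerns the bootstrap distribution, and it does not exclude that an inconsistent bootstrap happens to give correct coverage. Finally, we treat bands of constant width. Weighted bands, and bands for the mean residual lifetime or the Lorenz curve, weight the tail differently and need their own criteria.

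# Appendix

Appendix A proves the results above. It uses the coupling lemmata of Appendix B and the Gaussian estimates of Appendix C, which do not depend on it. We first fix a time scale and drop the index $n$ where possible.

**Exponential time.** With independent uniform variables $V_i$, replace $X_i$ by the standard exponential variable
$$-\log\{H(X_i)+V_i(H(X_i-)-H(X_i))\}.$$
This maps $t$ to $s=-\log H(t)$ and spreads each atom of $H$ over an interval. Atoms carry only censored observations, so $S$, $\sigma^2$ and $\widehat S$ are constant on these intervals. On the new scale let $p(s)=P(\delta_1=1\mid X_1=s)$ and $y(s)=ne^{-s}$. Then

$$A(s)=\int_0^sp,\qquad S=e^{-A},\qquad v(s):=\frac{\sigma^2(s)}n=\int_0^s\frac py\le\frac1{y(s)},$$

$$a=S(\log n),\qquad Z=\sup_{[0,\log n]}S|B(v)|,\qquad D=\max\Big\{\sup_s|\widehat S-S|,\ \widehat S(\infty)\Big\}.$$

The term $\widehat S(\infty)$ appears because the original survival function falls to zero. We call any measurable $p:[0,\infty)\to[0,1]$ a *model* and use these formulas as definitions in every model.

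**The bootstrap as a model.** Let $\delta^{(i)}$ be the indicator of the $i$th largest observation, and set $\widetilde p(s)=\delta^{(\lceil y(s)\rceil)}$. Quantities in this model carry a tilde. Let $\widetilde S^*$ be the Kaplan–Meier estimator of a sample of size $n$ from $\widetilde p$.

If $X$ is standard exponential, then $\lceil y(X)\rceil$ is uniform on $\{1,\dots,n\}$. Rounding this sample therefore gives Efron's bootstrap sample. At the points $y=n,n-1,\dots,0$, the pair $(\widetilde S,\widetilde S^*)$ runs through the values of $(\widehat S_n,S_n^*)$. Between two such points both curves are monotone, and $\widetilde S$ falls by at most $\widetilde S/y$. Hence

$$\widetilde a=\widehat a,\qquad D^*\le\sup_s|\widetilde S^*-\widetilde S|,\qquad |\widetilde S^*-\widetilde S|\le D^*+\widetilde S/y. \tag{$*$}$$

**Error scale.** For $L\ge1$ define, on $[0,\log n]$,
$$\lambda=L+\log y,\qquad \eta=\sqrt{\lambda/y}.$$
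The function $\eta$ increases with $s$. If $n\ge c_0L$, define $s_0$ by $y(s_0)=c_0L$. Then $\eta(s_0)^2\le(2+\log c_0)/c_0$. We fix the absolute constant $c_0$ so large that the relative errors $c\eta$ in Appendix B, whose constants do not depend on $c_0$, are at most $1/2$ on $[0,s_0]$.

## A Proofs

### Proof of Lemma 1

In exponential time, $r=S^2e^s$. Thus $r(\log n)=na^2$ and $r\,dA=nS^2dv$. Also $|(\log r)'|\le1$, and $r/S$ is nondecreasing. The function $\Psi_\kappa(z)=ze^{-\kappa/z}$, with $\Psi_\kappa(0)=0$, is increasing and convex, and $\Psi_\kappa(bz)=b\Psi_{\kappa/b}(z)$. Put
$$Q_\kappa(s)=\int_0^s\Psi_\kappa\big(r(u)/r(s)\big)\,dA(u).$$

Split $[0,\log n]$ into the intervals $J_i=\{i\le A<i+1\}$, and set
$$b_i=\frac{e^{-2i}}{a^2}\int_{J_i}dv,\qquad \zeta_i=\frac{e^{-i}}a\sup_{J_i}|B(v)-B(v(\inf J_i))|.$$
The $\zeta_i$ are independent and distributed as $\sqrt{b_i}\,\chi$, where $\chi=\sup_{[0,1]}|B|$. The triangle inequality and a geometric sum give
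$$(2e)^{-1}\max_i\zeta_i\le Z/a\le2\max_i\zeta_i .$$

By (C.1),
$$E\max_i\zeta_i^2\le2\kappa+\sum_iE(\zeta_i^2-2\kappa)^+\le2\kappa+4\sum_i\Psi_\kappa(b_i).$$
Conversely, suppose $E\max_i\zeta_i\le K/2$. Then $b_i\le cK^2$ for all $i$, and Markov's inequality and independence give $\sum_iP(\zeta_i>K)\le\log2$. By (C.1), $\sum_i\Psi_{K^2}(b_i)\le cK^2$. Therefore $\mu_n/a_n\to\infty$ if and only if $\sum_i\Psi_\kappa(b_i)\to\infty$ for every $\kappa$.

The integral of $r/r(\log n)$ over $J_i$ with respect to $dA$ lies in $[e^{-2}b_i,b_i]$. Since $r/S$ is nondecreasing, this ratio is at most $e^2b_{i+1}$ on $J_i$, except on the last two intervals, where it is at most $e^2$. Together with Jensen's inequality this gives
$$\sum_i\Psi_\kappa(e^{-2}b_i)\le Q_\kappa(\log n)\le\sum_i\Psi_\kappa(e^2b_i)+2e^2 .$$
Moreover $Q_\kappa(s')\ge e^{-1}Q_{e\kappa}(s)$ for $s\le s'\le s+1$. So $\varepsilon_n\to0$ if and only if $Q_\kappa(s)\to\infty$ as $s\to\infty$ for every $\kappa$.

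It remains to return to the original time. If $G$ vanishes before $\tau$, then $A(\infty)<\infty$ in exponential time, and $Q_\kappa\le A(\infty)e^{A(\infty)}$. Otherwise $Q_\kappa(-\log H(t))$ is the integral in (2.1). On an interval that represents an atom at $t$, the function $Q_\kappa$ decreases to this value. So these intervals impose no further condition. ∎

### Proof of Lemma 2

We have $a,\widehat a\in[1/n,1]$ and $D,q^*\le1$, so the claims are trivial if $n<c_0L$. Let $n\ge c_0L$.

In every model, $a\le S(s_0)\le c_0La$. Applying this to $p$ and $\widetilde p$ and using Lemma 4(a) gives the bounds on $\widehat a$.

By Lemma 3, Lemma 5(a),(b) and monotonicity beyond $s_0$, with probability at least $1-ce^{-L}$,
$$D\le Z+cw\sup_{y\ge1}\frac{\lambda}{\sqrt y}+2S(s_0)\le cLw .$$
This holds in every model. In the model $\widetilde p$, with $\log(c/\alpha)$ in place of $L$, it gives $q^*\le c\log(e/\alpha)\widetilde w$ by $(*)$. On the event of Lemma 4 we have $\widetilde Z\le c(Z+S(s_0)\chi)$, and hence $\widetilde w\le cLw$. ∎

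### Proof of Theorem 1

We may assume that $\varepsilon L^4$ is below a small absolute constant. Put
$$x_0=\frac{\mu}{3L}\ge\frac w{6L},\qquad k=\frac1{c_1\varepsilon^2L^3},$$
with a large absolute constant $c_1$. Lemma 5(a) gives $\varepsilon^{-2}\le cn$, so $c_0L\le k\le n$. Define $s_1\le s_0$ by $y(s_1)=k$. Then $\lambda\le3L$ on $[s_1,\log n]$.

For statements about the bootstrap we fix data in the event $E_L$ of Lemma 4. By Lemmata 4(a) and 5(a),
$$\max(S,\widetilde S)\le\min(2ay,\ cw\sqrt y)\quad\text{on }[0,s_0]. \tag{A.1}$$

*Step 1: the tail.* Work on the event of Lemma 3. On $[s_1,s_0]$, both $|\widehat S-S|$ and $S|B(v)|$ are at most
$$cS\eta\le ca\sqrt{\lambda y}\le ca\sqrt{Lk}=\frac{cw}{\sqrt{c_1}\,L}.$$
For $S|B(v)|$ this remains true up to $\log n$. From $s_0$ on, both $\widehat S$ and $S$ are at most $2S(s_0)\le2c_0L\varepsilon w$. By (A.1), the same bounds up to a constant hold in the model $\widetilde p$, for the Gaussian process on $[s_1,s_0]$ and for the estimation error on $[s_1,\infty)$.

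Choose $c_1$ large and then $\varepsilon L^4$ small, so that all these bounds are below $x_0$.

*Step 2: the remaining range.* Cover $[0,s_1]$ by the nonempty intervals $I_j=[s_1-j-1,s_1-j]\cap[0,\infty)$, $j\ge0$. Put
$$Z^{(j)}=\sup_{I_j}S|B(v)|,\qquad Z'=\max_jZ^{(j)}.$$
By Lemma 3 and (A.1), on $I_j$,
$$|\widehat S-S-SB(v)|\le\frac{cS\lambda}y\le z_j:=\frac{cw(L+j)}{\sqrt{ke^j}}.$$
Hence, for $x\ge x_0$ and on the event of Lemma 3,
$$\{Z^{(j)}\le x-z_j\ \forall j\}\subset\{D\le x\}\subset\{Z^{(j)}\le x+z_j\ \forall j\},$$
and $\{Z\le x\}=\{Z'\le x\}$. Applying Lemma 5(c) to each interval separately gives
$$|P(D\le x)-P(Z'\le x)|\le ce^{-L}+\frac c{x_0}\sum_jz_j\le ce^{-L}+\frac{cL^2}{\sqrt k}\le c\varepsilon L^4 .$$

The same argument applies in the model $\widetilde p$, since the extra term $\widetilde S/y$ in $(*)$ is absorbed by $z_j$. Thus
$$|P^*(D^*\le x)-P^*(\widetilde Z'\le x)|\le c\varepsilon L^4\qquad(x\ge x_0).$$

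*Step 3: comparison of the Gaussian laws.* Construct $Z'$ and $\widetilde Z'$ from one Brownian motion, independent of the data. Suppose that it satisfies (B.1) and that $Z'\le x$, where $x\ge x_0$. By Step 1, the maximum in Lemma 4(b) is then at most $x$. Therefore
$$\widetilde Z^{(j)}\le x\Big(1+c\sqrt{(L+j)/(ke^j)}\Big)\quad\text{for all }j.$$
Lemma 5(c) in the model $\widetilde p$ yields
$$P(Z'\le x)\le P^*(\widetilde Z'\le x)+c\sqrt{L/k}+ce^{-L}.$$
Exchanging the two models gives the reverse inequality.

*Step 4: conclusion.* Let $F$ be the distribution function of $Z$. We have shown that the distribution functions of $D$ and, on $E_L$, of $D^*$ are within $d=c\varepsilon L^4$ of $F$ on $[x_0,\infty)$. Since $F(x_0)\le2e^{-L}$ by Lemma 5(b), monotonicity extends this to all $x$ after enlarging $c$. This proves the first two claims.

By Lemma 5(b),(c), $F$ is continuous. Hence $|F(q^*)-(1-\alpha)|\le d$ on $E_L$, and the distribution function of $F(D)$ is within $d$ of the uniform one. On $E_L$,
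$$\{F(D)<1-\alpha-d\}\subset\{D\le q^*\}\subset\{F(D)\le1-\alpha+d\},$$
which proves the third claim. ∎

### Proof of Theorem 2

Lemma 1 states that (b) and (c) are equivalent. Theorem 1 with $L=\log(e/\varepsilon_n)$ shows that (b) implies (a) and the coverage statement. By Lemma 2, (d) implies (b).

Assume (b), and fix $L\geq 1$ with $2e^{-L}<1-\alpha$. Theorem 1 and Lemma 5(b) give $P(q_n^*\ge\mu_n/(3L))\to1$. Since $\widehat a_n=O_P(a_n)$, (d) follows.

It remains to show that (a) fails if $\varepsilon_n\ge\theta>0$ along a subsequence. The failure will occur at sample sizes larger than those in this subsequence. By the Arzelà–Ascoli theorem we may assume that, along it,
$$S(\log n+u)/a_n\to g(u)\quad\text{locally uniformly in }u\ge0 .$$
The function $g$ is positive and nonincreasing, and $g(j)/g(j+1)\le e$.

Consider the sample size $Kn$ for an integer $K$. The range $[0,\log n]$ contributes $\mu_n/\sqrt K$ to $\mu_{Kn}$. On $[\log n+j,\log n+j+1]$, the increase of $v$ is at most $e^{j+1}/K$ times that of $A$. Summing the Brownian oscillations over these intervals gives
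$$\limsup_n\frac{\mu_{Kn}}{a_n}\le\frac1{\theta\sqrt K}+c\sum_{0\le j\le\log K}\sqrt{\frac{e^j}K}\;g(j)\sqrt{\log\frac{g(j)}{g(j+1)}}.$$
Whether or not $g(\infty)=0$, we have $g(j)\sqrt{\log(g(j)/g(j+1))}\to0$. Consequently
$$\lim_{K\to\infty}\limsup_n\ \mu_{Kn}/a_n=0. \tag{A.2}$$

*Case 1: $g(\infty)=0$.* We show that, with probability bounded away from zero, the estimator has a jump much larger than its typical error.

Lemma 5(a) gives $S(\log n-u)\le(c/\theta)a_ne^{u/2}$, that is,
$$\int_{\log n-u}^{\log n}p\le u/2+\log(c/\theta).$$
We can thus fix $u$ such that, for large $n$, the intervals $I=(\log n-u,\log n]$ and $J=(\log n,\log n+u]$ satisfy
$$\int_I(1-p)\ge1,\qquad\int_Jp\ge1.$$

Put $s'=\log n-u$. For a sufficiently large fixed $K$ and all large $n$ in the subsequence, a sample of size $Kn$ has two properties.

1. By (A.2), $g(\infty)=0$ and Lemma 2, $P(D_{Kn}\ge a_n/4)\le1/10$.
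2. By Lemma 3, with probability at least $1/2$, we have $\widehat S(s')\ge S(s')/2\ge a_n/2$, and the number of observations exceeding $s'$ lies in $[1,2Ke^u]$.

Given the history up to $s'$, the remaining observations are independent. Each is censored in $I$ with probability at least $e^{-u}$, and is a death in $J$ with probability at least $e^{-2u}$. So, with probability at least $\frac12\exp(-4uKe^u)$, the event in 2 occurs, one remaining observation is a death in $J$, and all the others are censored in $I$.

On this event $\widehat S$ has a final jump of size at least $a_n/2$. The bootstrap omits the corresponding observation with probability at least $1/4$. The bootstrap curve then has no jump there, so $D^*_{Kn}\ge a_n/4$. Hence $\Delta_{Kn}\ge1/4-1/10$ with probability bounded away from zero.

*Case 2: $g(\infty)>0$.* We show that the bootstrap misses the unobserved tail.

Let $K=K_n\to\infty$ sufficiently slowly, and rename $K_nn$ as $n$. By (A.2) and the convergence of $g$ to a positive limit, along the new sequence
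$$\mu_n/a_n\to0,\qquad\int_{\log n-u}^{\log n+u}p\to0\quad\text{for every }u .$$
The expected number of deaths after $\log n-u$, which is $\int_{\log n-u}^\infty py$, therefore tends to zero for every $u$. So, for each fixed $m$, the $m$ largest observations are censored with probability tending to one. In that event $D\ge\widehat S(\infty)=\widehat a$. By Lemma 2, $D/a$ is bounded away from zero in probability.

Fix $L$ and an integer $m\ge c_0L$. If the $m$ largest observations are censored, $\widetilde S$ and $\widetilde S^*$ are constant where $y\le m$. Suppose that $E_L$ also occurs. Apply Lemma 3 in the model $\widetilde p$, followed by Lemmata 4 and 5(a). With conditional probability at least $1-ce^{-L}$,
$$D^*\le\sup_{y\ge m}|\widetilde S^*-\widetilde S|\le cZ+cLw\,\frac{L+\log m}{\sqrt m}.$$
Here $EZ=\mu=o(a)$ and $w\sim a$. Letting $n$, then $m$, then $L$ tend to infinity shows that $D^*/a\to0$ in probability. Hence $\Delta_n\to1$ in probability along this sequence. ∎

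### Proof of Corollary 1

(a) Every sequence $t_j\uparrow\tau$ has a subsequence along which $r(t_j)$ converges, so it suffices to verify (2.1) along such sequences.

If $r(t_j)\to0$, the integral over a fixed initial interval of positive $dA$-mass already diverges.

Otherwise $r(t_j)\ge b>0$ for large $j$. Since $r/S$ is nondecreasing, $r\ge b/e$ during the unit of cumulative hazard following each such $t_j$. So $\{r\ge b/e\}$ has infinite $dA$-mass. On this set the integrand is at least $\Psi_\kappa(b/(eK))>0$.

(b) Use $u=A(t)$ as time. Then $r(u-x)/r(u)\to e^{(1-\beta)x}$ as $u\to\infty$. For $\beta\le1$, Fatou's lemma gives (2.1). For $\beta>1$ the integral is at most $r(u)^{-1}\int_0^ur$, which tends to $1/(\beta-1)$ by Karamata's theorem. ∎

### Proof of Theorem 3

Part (c) and the convergence in probability in (b) follow from Corollary 1. For $\beta<1$ we have $a_n=n^{-1/(1+\beta)}$ and $\liminf\sqrt n\mu_n>0$, so $\varepsilon_n$ decays polynomially. Theorem 1 with $L=\log(e/\varepsilon_n)+2\log n$ and the Borel–Cantelli lemma give (a).

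Let $\beta=1$. Then $S=\sqrt H$ and $\sigma^2=(1/H-1)/2$, so $\sqrt{2n}\,Z_n$ is distributed as $\sup_{0\le u\le n-1}|B(u)|/\sqrt{1+u}$. The theorem of Darling and Erdős (1956) states that
$$\sqrt{2\ell_n}\sup_{1\le u\le n}\frac{|B(u)|}{\sqrt u}-2\ell_n-\tfrac12\log(\ell_n/\pi)$$
has the limiting distribution function $\exp(-e^{-x})$. In both suprema the range $u\le\log n$ contributes only $O_P(\sqrt{\log\ell_n})$. Elsewhere the two weights differ by a factor $1+O(1/\log n)$. Theorem 1 now gives (4.1). In particular, $D_n/\sqrt{\ell_n/n}\to1$ in probability.

For the almost sure statement put $n_j=\lceil\exp(j^{1.05})\rceil$ and $m_j=\lfloor\log j/\log2\rfloor$. Consider the observations with indices in $(n_{j-1},n_j]$. Their indicators, ordered by size of the observation, are independent fair coins. Let $F_j$ be the event that, within this group,

- the largest observation is a death and the next $m_j-1$ are censored, and
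- $\prod_{i>m_j}(1-\delta^{(i)}/i)\ge0.99\sqrt{m_j/n_j}$.

The logarithm of the product has mean $\frac12\log(m_j/(n_j-n_{j-1}))$ and variance $O(1/m_j)$. Thus $P(F_j)\ge2^{-m_j-1}\ge1/(2j)$ for large $j$. The $F_j$ are independent, so almost surely infinitely many occur.

Now add the first $n_{j-1}$ observations. The sum of their reciprocal ranks, counted from the top, has mean at most $n_{j-1}(1+\log n_j)/n_j$. This decays faster than any power of $j$, so almost surely the sum is eventually below $1/j$. These observations then miss the top $m_j$ positions, and their Kaplan–Meier factors have product at least $1-1/j$. The other factors can only increase.

Since $0.99/\sqrt{1.05\log2}>1.15$, for infinitely many $n=n_j$ the sample ends with $m_j-1$ censorings and one death, and $\widehat a_n\ge1.15\sqrt{\ell_n/n}$. Along these $n$, Lemma 3 in the model $\widetilde p$ shows that $\widetilde S^*/\widetilde S\to1$ at $y=m_j$ in conditional probability. The last observation is omitted with probability tending to $1/e$. In that case $S_n^*$ stays at this height while $\widehat S_n$ falls to zero. Hence
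$$P^*\big(D_n^*>1.1\sqrt{\ell_n/n}\big)\ge1/e-o(1),$$
whereas the corresponding probability for $D_n$ tends to zero. ∎

### Proof of Theorem 4

Put $L=\log(e/\gamma)$. By Lemma 2 there is a constant $b$, depending only on $\alpha$, such that
$$\max(D,q^*)\le bL^2\,\widehat a/\varepsilon$$
with probability at least $1-c\gamma$. If $\varepsilon>b\gamma L^2$, the right side is below $\widehat a/\gamma$, which gives both claims. Otherwise $\varepsilon\log^4(e/\varepsilon)\le c(1+b)\gamma L^6$, and both claims follow from Theorem 1. ∎

## B Coupling Lemmata

In this section $n\ge c_0L$. Let $Y(s)=\#\{i:X_i\ge s\}$, let $N$ count the deaths, and let $M=N-\int Yp$ be the usual martingale. We use two published inequalities.

*Mason and van Zwet (1987).* Uniform variables $U_1,\dots,U_n$ and a Brownian bridge $B^0$ can be constructed so that $\mathbb U(z)=\#\{i:U_i\le z\}-nz$ satisfies
$$P\Big(\sup_{z\le d/n}|\mathbb U(z)-\sqrt nB^0(z)|>c(\log d+x)\Big)\le ce^{-x}\qquad(1\le d\le n,\ x>0),$$
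and the same bound holds for the supremum over $z\ge1-d/n$.

*Freedman's inequality* (van de Geer, 1995, Lemma 2.1). Consider a martingale that starts at zero, has jumps bounded by $b$, and has predictable variation at most $V$. Its absolute value ever exceeds $c(\sqrt{Vx}+bx)$ with probability at most $2e^{-x}$.

We apply such bounds with $x=\lambda(s)$ on a grid of unit spacing in $[0,\log n]$. Since $\sum e^{-\lambda}=e^{-L}\sum1/y\le ce^{-L}$, they hold simultaneously outside an event of probability $ce^{-L}$. Between grid points, $\lambda$ and $y$ change by bounded factors. For example, (C.1) gives in this way
$$\sup_{u\le1/y(s)}|B(u)|\le3\eta(s)\quad\text{for all }s\le\log n. \tag{B.1}$$
We also use $\int_0^s\lambda^iy^{-j}\le c\lambda(s)^iy(s)^{-j}$ for $0\le i\le1\le j$. This follows from $\lambda(s-u)\le(1+u)\lambda(s)$.

**Lemma 3.** *In any model, the sample and a Brownian motion $B$ can be constructed so that, with probability at least $1-ce^{-L}$, (B.1) holds and, on $[0,s_0]$,*
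$$|Y/y-1|\le c\eta,\qquad|\widehat S/S-1-B(v)|\le c\eta^2,\qquad|\widehat S/S-1|\le c\eta .$$

*Proof.* Put $H_1(s)=\int_s^\infty p(u)e^{-u}du$ and $H_0(s)=e^{-s}-H_1(s)$. By quantile transformation, construct the sample so that
$$\{X_i>s,\delta_i=1\}=\{U_i<H_1(s)\},\qquad\{X_i>s,\delta_i=0\}=\{U_i>1-H_0(s)\}.$$
Let $\xi_1(s)$ be the centred number of deaths after $s$, and $\xi(s)$ the centred number of observations after $s$. Since $H_0,H_1\le y/n$, the Mason–van Zwet inequality shows that $\xi_1$ and $\xi$ are within $c\lambda$ of
$$\sqrt nB^0(H_1)\qquad\text{and}\qquad\sqrt n\{B^0(H_1)-B^0(1-H_0)\},$$
respectively. These Gaussian processes are bounded by $c\sqrt{\lambda y}$, by the argument for (B.1). This proves the first bound.

Next apply Freedman's inequality to the integrands $Y^{-1}-y^{-1}$ and $Y^{-m}$, each multiplied by the predictable indicator of $\{|Y/y-1|\le c\eta\}$. Up to time $s$ their predictable variations are at most $c\lambda/y^2$ and $cy^{1-2m}$. Their jumps are at most $c\eta/y$ and $cy^{-m}$. Hence, on $[0,s_0]$,
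$$\Big|\int_0^s(Y^{-1}-y^{-1})\,dM\Big|\le c\eta^2,\qquad\Big|\int_0^sY^{-m}dM\Big|\le c\eta\,y^{1-m}\quad(m=1,2). \tag{B.2}$$

Since $dM=-d\xi_1-p\xi\,ds$, integration by parts gives
$$\int_0^s\frac{dM}y=\frac{\xi_1(0)}n-\frac{\xi_1(s)}{y(s)}+\int_0^s\frac{\xi_1-p\xi}y .$$
Replacing $\xi_1$ and $\xi$ by their Gaussian approximations changes this by at most $c\lambda/y=c\eta^2$. The replacement preserves covariances. So the result is a continuous centred Gaussian process with covariance $v(s\wedge s')$, which we write as $-B(v)$, extending the probability space if necessary.

Finally,
$$-\log\widehat S=\int\frac{dN}Y+O(1/y)=A+\int\frac{dM}Y+O(1/y).$$
Thus $\log(\widehat S/S)=B(v)+O(\eta^2)$ with an absolute constant. By (B.1), $|B(v)|\le3\eta$, and the remaining two bounds follow. ∎

**Lemma 4.** *There is an event $E_L$ of probability at least $1-ce^{-L}$ on which the following hold for all $s\le s_0$.*

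- (a) *$S(s)/2\le\widetilde S(s)\le2S(s)$.*
- (b) *For every continuous function $B$,*
$$\widetilde S(s)|B(\widetilde v(s))|\le e^{c\eta(s)}\max\Big\{\sup_{[0,s_0]}S|B(v)|,\ \ S(s_0)\sup_{u\le1/y(s)}|B(u)|\Big\},$$
*and the same holds with $(S,v)$ and $(\widetilde S,\widetilde v)$ exchanged.*

*Proof.* Let $E_L$ be the event that (B.2) and the bound on $Y$ in Lemma 3 hold. For $m=1$ and $m=2$, the integral
$$\int_{y(s)}^n\delta^{(\lceil z\rceil)}z^{-m}dz$$
equals $\widetilde A(s)$ and $\widetilde v(s)$, respectively. Changing its lower limit to $Y(s+)$ costs at most $c\eta y^{1-m}$. The resulting integral is $\int_0^sY^{-m}dN+O(y^{-m})$. By (B.2) and the bound on $Y$, this equals $\int_0^sy^{1-m}p+O(\eta y^{1-m})$. Therefore
$$|\widetilde A-A|+y|\widetilde v-v|\le c\eta\quad\text{on }[0,s_0],$$
which gives (a).

For (b), choose $s'\le s_0$ with $v(s')=\widetilde v(s)$ if this is possible, and $s'=s_0$ otherwise. In both cases $v(s')\le\widetilde v(s)$. We have $dA=y\,dv$ with $y$ decreasing. So, whichever of $s$ and $s'$ is larger,
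$$A(s')-A(s)\le y(s)\{v(s')-v(s)\}\le c\eta(s).$$
Hence $\widetilde S(s)\le e^{c\eta(s)}S(s')$. The two choices of $s'$ give the two terms of the maximum, because $\widetilde v\le1/y$. The argument is symmetric in the two models. ∎

## C Gaussian Estimates

For $\chi=\sup_{[0,1]}|B|$ and $x>0$ we use the classical bounds
$$e^{-\pi^2/(8x^2)}\le P(\chi\le x)\le2e^{-\pi^2/(8x^2)},\qquad c^{-1}e^{-x^2}\le P(\chi>x)\le2e^{-x^2/2}. \tag{C.1}$$
Let $\varsigma=\max_{[0,\log n]}S\sqrt v$, so that $\varsigma\le\sqrt{\pi/2}\,\mu$. Gaussian concentration (Ledoux, 2001, Section 7.1) gives $P(\pm(Z-\mu)\ge x)\le e^{-x^2/(2\varsigma^2)}$.

**Lemma 5.** *The following hold in any model.*

- (a) *On $[0,\log n]$ we have $S\le ay$ and $S\le cw\sqrt y$. Moreover $\mu\le ca\sqrt n$.*
- (b) *For $L\ge1$, $P(Z>c\sqrt L\mu)\le e^{-L}$. If $\mu>0$, then $P(Z\le\mu/(3L))\le2e^{-L}$.*
- (c) *If $I$ is an interval of length at most one and $Z_I=\sup_IS|B(v)|$, then $P(|Z_I-x|\le z)\le cz/x$ for all $x,z>0$.*

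*Proof.* (a) The ratio $S/y$ is nondecreasing and equals $a$ at $\log n$. This gives the first bound. Together with $v\le1/y$, it also gives $\mu\le ca\sum_{0\le j\le\log n}e^{j/2}\le ca\sqrt n$.

For the second bound, let $s$ maximize $f=S^2/y$ on $[0,\log n]$, and note that $(\log f)'=1-2p$. If $s\ge\log n-1$, then $f(s)\le ea^2$. Otherwise $f(s+1)\le f(s)$ forces $\int_s^{s+1}p\ge1/2$. Then
$$\varsigma^2\ge S(s+1)^2v(s+1)\ge f(s)/(2e^2).$$
In both cases $f\le cw^2$.

(b) The first claim follows from concentration. If $\varsigma\le\mu/\sqrt{8L}$, concentration also gives $P(Z\le\mu/2)\le e^{-L}$. Otherwise we use that $Z$ stochastically dominates $\varsigma\chi$, since $S$ is nonincreasing. By (C.1),
$$P(Z\le\mu/(3L))\le P(\chi\le L^{-1/2})\le2e^{-L}.$$

(c) The claim is scale invariant, so assume $1/e\le S\le1$ on $I$. Let the closure of $v(I)$ be $[u,u+h]$, and put $F(x)=P(Z_I\le x)$. By independence of increments,
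$$F(x)\le P(|B(u)|\le ex)\,P(\sqrt h\chi\le2ex),\qquad F(x/2)\ge P(|B(u)|\le x/4)\,P(\sqrt h\chi\le x/4).$$
The ratio of the two first factors is at most $4e$. Hence (C.1) gives
$$F(x)\le2e^{-h/(cx^2)},\qquad F(x)/F(x/2)\le4e\cdot e^{ch/x^2}.$$
Gaussian measures are log-concave (Borell, 1974), and $Z_I$ is a seminorm of $B$. So $\log F$ is finite and concave on $(0,\infty)$. Thus $F$ is locally absolutely continuous there, and almost everywhere
$$xF'(x)\le2F(x)\log\frac{F(x)}{F(x/2)}\le c\,(1+h/x^2)\,e^{-h/(cx^2)}\le c .$$
Integration proves the claim for $z\le x/2$. For larger $z$ it is trivial. ∎

## References

Akritas, M. G. (1986). Bootstrapping the Kaplan–Meier estimator. *J. Amer. Statist. Assoc.* 81, 1032–1038.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12, 239–252.

Burke, M. D., Csörgő, S. and Horváth, L. (1981). Strong approximations of some biometric estimates under random censorship. *Z. Wahrsch. Verw. Gebiete* 56, 87–112.

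Chen, K. and Lo, S.-H. (1997). On the rate of uniform convergence of the product-limit estimator: strong and weak laws. *Ann. Statist.* 25, 1050–1087.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* 42, 1787–1818.

Csörgő, S. (1996). Universal Gaussian approximations under random censorship. *Ann. Statist.* 24, 2744–2778.

Darling, D. A. and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* 23, 143–155.

Dobler, D. (2016). Bootstrapping the Kaplan–Meier estimator on the whole line. arXiv:1605.05615.

Efron, B. (1981). Censored data and the bootstrap. *J. Amer. Statist. Assoc.* 76, 312–319.

Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.* 11, 49–58.

Giné, E. and Zinn, J. (1989). Necessary conditions for the bootstrap of the mean. *Ann. Statist.* 17, 684–691.

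Hall, P. (1990). Asymptotic properties of the bootstrap for heavy-tailed distributions. *Ann. Probab.* 18, 1342–1360.

Horváth, L. and Yandell, B. S. (1987). Convergence rates for the bootstrapped product-limit process. *Ann. Statist.* 15, 1155–1173.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* American Mathematical Society.

Lin, M., Rempala, G., Kenah, E. and Lin, Q. (2026). Simultaneous confidence bands for cumulative hazard via exchangeable bootstrap and box calibration. arXiv:2606.30982.

Lo, S.-H. and Singh, K. (1986). The product-limit estimator and the bootstrap: some asymptotic representations. *Probab. Theory Related Fields* 71, 455–465.

Mason, D. M. and van Zwet, W. R. (1987). A refinement of the KMT inequality for the uniform empirical process. *Ann. Probab.* 15, 871–884.

van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* 23, 1779–1801.

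Ying, Z. (1989). A note on the asymptotic properties of the product-limit estimator on the whole line. *Statist. Probab. Lett.* 7, 311–314.
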